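# A game of information with finite budgets: tipping points and disinformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with fixed total budgets compete for $k$ of $n$ districts by sending noisy messages to Bayesian receivers, revising their information flow rates round by round. The districts have equal weight and the same belief dynamics but arbitrary priors, and no round is known to be the last. It is shown that the game has a value, which is determined explicitly. Each player comes arbitrarily close to it by speaking only when behind or nearly level, and only in the tipping-point district. For tied, driftless polls the value is an incomplete Beta function of the budget share. If the players can also bias either message covertly, with energy budgets $c_A$ and $c_B$, the value $V$ becomes exactly $\Phi(\Phi^{-1}(V)+\sqrt{c_A}-\sqrt{c_B})$, where $\Phi$ is the normal distribution function.

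## I. Introduction

An election campaign has a fixed sum of money, many districts in which to spend it, and a stream of polls. Suppose that money buys only evidence, which voters weigh rationally and which may turn out to help the other side. Where and when should the money be spent? What is a larger budget worth? How much honest spending does it take to offset a lie?

Brody [1] introduced a model in which such questions can be posed. Two players choose the signal-to-noise ratios of their messages on a binary question, and a receiver combines the messages by the Bayes rule. In [1] there is one receiver, the ratios are constants fixed at the outset, and a cap on the ratios stands in for a budget. Time-dependent strategies are left open. Here I solve the game in which the players have total budgets $a$ and $b$, react to the polls, and contest $n$ districts, of which player A needs $k$. I assume that the districts have equal weight and the same belief dynamics, and that no round is known to be the last. The priors, the quota, the budgets and the noise correlation $\rho\in(-1,1)$ are arbitrary.

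Although the state has $n+2$ dimensions, the solution is simple. Each player has a random *staying power*, determined by that player's budget and side of the map. The two are independent, and the value is the probability that A's is the larger. Against any opponent, it is secured to within any tolerance by campaigning only in the district with the $k$th highest poll. Disinformation, if it can be placed in either message, then shifts the normal quantile of the value by $\sqrt{c_A}-\sqrt{c_B}$, whatever the other parameters.

The closest earlier game is the war of information of Gul and Pesendorfer [2]. There too only the trailing party speaks, but there is a single audience, and the parties pay running costs instead of exhausting budgets. In zero-sum persuasion [3] the senders face no budget. In sequential majoritarian Blotto games [4] and stake-governed tug-of-war [5] there are budgets, but the rule converting money into success is postulated. Here it is derived from inference, as was done for static contests in [6]. I know of no earlier solution of a budgeted information game over several districts.

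Several ideas are borrowed. Jacka, Warren and Windridge [7] showed that a single controller learns the majority of three diffusions fastest by running the middle one, and related that rule to doubly perturbed diffusions. The Beta laws below are those found by Carmona, Petit and Yor [8] for occupation times of perturbed Brownian motions. What is new is that they are the value of a game. My proof uses the instruction stacks of Diaconis and Fulton [9], with a two-player form of the least action principle for sandpiles [10]. The passage to normal quantiles comes from goal-seeking control [11] and the Borell–Ehrhard game [12].

Section II states the problem and Section III solves it. Section IV computes the value. Section V adds disinformation, and Section VI lists what remains open.

## II. Budgets, districts, and the statement of the problem

District $i$ faces a binary question $X_i\in\{0,1\}$ and receives the messages
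$$d\xi^{A}=\sigma^A X_i\,dt+d\epsilon^{A},\qquad d\xi^{B}=\sigma^B X_i\,dt+d\epsilon^{B}.$$
The noises are Brownian motions with correlation $\rho\in(-1,1)$, independent across districts. The district's *poll* $Y^i$ is the posterior log-odds of $X_i=0$, with $Y^i_0=x_i$. Write $\sigma=(\sigma^A,\sigma^B)^\top$, and let $R$ be the noise correlation matrix. The Bayes rule gives
$$dY^i=-\sigma^\top R^{-1}d\xi+\tfrac12\,dS^i,\qquad dS^i=\frac{(\sigma^A)^2-2\rho\sigma^A\sigma^B+(\sigma^B)^2}{1-\rho^2}\,dt. \tag{1}$$
I call $S^i$ the district's *clock*. (For varying rates, (1) replaces the formula in Proposition 3 of [1], which can undercount information. If $\rho=0$ and the players speak in turn at unit rate for one unit of time each, the clock reads $2$, whereas that formula gives $2-\pi/4$.)

The polls satisfy
$$dY^i=f(Y^i)\,dS^i+e^i_t\cdot dW_t. \tag{2}$$
Here $W$ is a $2n$-dimensional standard Brownian motion, and the $e^i_t$ are mutually orthogonal vectors, fixed by the current rates, with $|e^i_t|^2dt=dS^i$. Three drifts are of interest.

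- **(a)** The $X_i$ are independent and unknown to everyone. Then $W$ is the whitened innovation and $f(y)=\frac12\tanh(y/2)$.
- **(b)** There is one question $X$, whose answer both players know. Each district hears only its own messages and takes the rates as given. Then $W$ is the whitened noise, with $f=\frac12$ if $X=0$ and $f=-\frac12$ if $X=1$.
- **(c)** $f=0$, which describes weak signals.

From now on $f$ is any Lipschitz function with $|f|\le\frac12$. *The diffusion* means the solution of $dZ=f(Z)\,ds+dB$, with $B$ a Brownian motion.

Play proceeds in rounds delimited by $0=t_0<t_1<\cdots$. The limit of these times, finite or infinite, is election day, and quantities on that day carry the subscript $\infty$. At the start of each round the players simultaneously announce nonnegative rates for every district. They may use private randomisation and the *public history*, which consists of past announcements and the path of $W$.

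In round $r$, A's spending in a district is $\alpha=(\sigma^A)^2(t_r-t_{r-1})/(1-\rho^2)$, and B's spending $\beta$ is defined likewise. That district's clock then advances by
$$\alpha+\beta-2\rho\sqrt{\alpha\beta}. \tag{3}$$
Total spending may not exceed $a>0$ for A or $b>0$ for B. The sum of the clocks is therefore at most $\bar S=2(a+b)$, and the polls converge.

Let $Y^{(k)}$ be the $k$th largest poll, and put $m=n+1-k$. Player A wins if $Y^{(k)}_\infty>0$, that is, if A carries $k$ districts. Player B wins if $Y^{(k)}_\infty<0$, that is, if B carries $m$ districts. Ties may be settled in any way. The game has *value* $V$ if, for every $\varepsilon>0$, A can ensure a winning probability of at least $V-\varepsilon$ and B can hold it to at most $V+\varepsilon$. Such strategies are called $\varepsilon$-optimal.

## III. Solution to the budgeted game

A *tipping-point strategy* for A has three positive parameters $\theta,h,q$. Call a round *eligible* if it opens with $Y^{(k)}<\theta$ and A has at least $h$ left. In an eligible round, with probability $q$, A spends $h$ in one district whose poll equals $Y^{(k)}$. Otherwise A is silent. The strategy for B is the mirror image. The randomisation stops the opponent from exploiting the cross term in (3).

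To describe the value, let $\mathbf n$ be Itô's measure of the positive excursions of the diffusion, including any that never return. Normalise it by $y\,\mathbf n(\text{height}>y)\to1$ as $y\downarrow0$. For a path $e$, let $\zeta(e)$ be its time to hit zero and $\tau_y(e)$ its time to exceed $y$. Take, independently:

- a copy of the diffusion from each $x_i>0$, killed at zero;
- a Poisson process of excursions with labels $\ell>0$ and intensity $d\ell\otimes\mathbf n$.

Consider these copies together with the excursions of label at most $\ell$. Let $H_\ell$ be the $k$th largest of their heights, and sum over them to define
$$T_B(\ell)=\sum_e\min\{\zeta(e),\tau_{H_\ell}(e)\},\qquad \Lambda_B=\inf\{\ell>0:T_B(\ell)>b\}. \tag{4}$$
Thus $T_B(\ell)$ is the cost of bringing back to zero all but the $k-1$ highest paths. It is nondecreasing in $\ell$, and finite exactly when $H_\ell$ is. I call $\Lambda_B$ the staying power of B. Define $T_A$ and $\Lambda_A$, independently, by replacing $(x,f(y),k,b)$ with $(-x,-f(-y),m,a)$.

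**Proposition 1.** *The game of Section II has the value*
$$V=\mathbb P(\Lambda_A>\Lambda_B),$$
*which depends neither on $\rho$ nor on the times $t_r$. For every $\varepsilon>0$, each player has an $\varepsilon$-optimal tipping-point strategy. These strategies remain $2\varepsilon$-optimal if the vote is instead held at the opening of an undisclosed random round, independent of the play, whose law has sufficiently small atoms.*

With rounds of unit length and small $h$, these strategies also respect the caps $\sigma^A,\sigma^B\le1$ of [1].

The proof attaches the randomness to poll levels instead of districts. In that representation the winner is essentially fixed before play begins.

Take $\delta>0$ smaller than every nonzero $|x_i|$. Call the points of $\delta\mathbb Z\cup\{x_1,\dots,x_n\}$ *sites*, and write $y'$ for the site next above $y$. An *instruction* at $y$ is a copy of the diffusion run from $y$ until it hits a neighbouring site. It has a direction and a duration. Place an infinite stack of independent instructions at every site, and a particle at each $x_i$. A *move* from $y$ sends one particle there along the first unused instruction at $y$.

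Let $U_y(j)$ and $D_y(j)$ count the upward and downward instructions among the first $j$ at $y$, and let $N_y=\#\{i:x_i>y\}$. If $u(y)$ moves have been made from each site $y$, the number of particles strictly above $y$ is
$$N_y+U_y(u(y))-D_{y'}(u(y')). \tag{5}$$
For an integer $j\ge0$, set $g_j(0)=j$ and, working outwards,
$$\begin{aligned}
g_j(y')&=\min\{v:\ N_y+U_y(g_j(y))-D_{y'}(v)\le k-1\}, && y\ge0,\\
g_j(y)&=\min\{v:\ N_y+U_y(v)-D_{y'}(g_j(y'))\ge k\}, && y<0.
\end{aligned} \tag{6}$$
Let $C^+(j)$ be the total duration of the first $g_j(y)$ instructions at all sites $y>0$. Let $C^-(j)$ be the same total over $y<0$. For $a',b'>0$, define
$$E=\{\text{for some }j,\ C^-(j)\le a'\text{ and }C^+(j)>b'\}.$$
This event depends on the stacks alone. Call a move *proper* if it is made from the site of the $k$th highest particle and that site is negative.

**Lemma 1.** *Suppose that $E$ occurs. In any finite sequence of moves, if the moves from positive sites have total duration at most $b'$, then the proper moves have total duration at most $a'$.*

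*Proof.* Take $j$ as in the definition of $E$. Let $u$ count the moves made before a given proper move, from $y^*<0$. At that moment (5) is at most $k-1$ for every $y\ge y^*$.

For $y\ge0$, it follows from (6) that $u(y)\ge g_j(y)$ implies $u(y')\ge g_j(y')$. So if $u(0)\ge j$, the moves from positive sites have duration at least $C^+(j)>b'$, contrary to hypothesis. Hence $u(0)<j$.

For $y^*\le y<0$, it follows likewise that $u(y')\le g_j(y')$ implies $u(y)<g_j(y)$. Descending from zero gives $u(y^*)<g_j(y^*)$. Every proper move therefore uses its own instruction among those counted in $C^-(j)\le a'$. $\square$

**Lemma 2.** *We have $\mathbb P(\Lambda_A=\Lambda_B)=0$. Given $\varepsilon>0$, there is $\eta\in(0,a/4)$ such that, with $a'=a-4\eta$ and $b'=b+3\eta$, we have $\mathbb P(E)\ge \mathbb P(\Lambda_A>\Lambda_B)-\varepsilon$ for all small $\delta$.*

*Proof.* Fix $\ell>0$. Almost surely $H$ is constant near $\ell$ and no excursion has label $\ell$, so $T_B$ is continuous at $\ell$.

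The law of $T_B(\ell)$ has no finite atom. To see this, condition on the initial paths and on the excursions higher than some $y>0$. On $\{H_\ell>y\}$, the variable $T_B(\ell)$ is then a constant plus the total lifetime of the remaining excursions. That total is infinitely divisible with infinite Lévy measure, so it has no atoms [13, Theorem 27.4]. Now let $y\downarrow0$. We obtain
$$\mathbb P(\Lambda_B>\ell)=\mathbb P(T_B(\ell)\le b),\qquad \mathbb P(\Lambda_B=\ell)=0\qquad(\ell>0). \tag{7}$$
In particular, the law of $\Lambda_B$ is weakly continuous in $b$. Also $\Lambda_B<\infty$, since $T_B(\ell)\to\infty$ as $\ell\to\infty$.

If fewer than $k$ of the $x_i$ are positive, then $T_B(0+)=0$ and $\Lambda_B>0$. Otherwise fewer than $m$ are negative, and $\Lambda_A>0$. So one of these two independent variables has no atoms at all, which proves the first claim.

By (6), $C^+(j)=c^+(U_0(j))$, where $c^+$ is a nondecreasing function that depends only on the positive stacks. To identify $c^+(\nu)$, start with particles at the positive $x_i$ and $\nu$ further particles at $\delta$, and remove any particle that reaches zero. Formula (5) holds for $y\ge0$, with $\nu$ in place of the term $U_0$. Let $g$ be the corresponding solution of (6). Always move a lowest particle, and stop when at most $k-1$ remain.

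Before a move from $y'$, at least $k$ particles lie above $y$. If $u\le g$ so far, then (6) gives $u(y')<g(y')$. Hence $u\le g$ throughout. If the procedure stops, the upward induction in Lemma 1 gives $u\ge g$. If it never stops, its duration is infinite. In both cases its duration is $c^+(\nu)$.

The law of this duration is unchanged if each particle carries its own independent diffusion path, since every move is a fresh step in either description. Treat the sites in increasing order. At site $y$, run the particles there one at a time, each until it is removed or reaches $y'$. This always moves a lowest particle.

Suppose that the $k$th largest height is the only height in $[y,y')$. The procedure then stops when that path is removed. By then it and all lower paths have been run in full, and each of the $k-1$ higher paths has been run for a time between $\tau_y$ and $\tau_{y'}$.

Now take $\nu=\lfloor\ell/\delta\rfloor$. For the extra paths, use the first $\nu$ Poisson excursions that reach $\delta$, each from its arrival at $\delta$. The label of the last one tends to $\ell$ in probability as $\delta\to0$.

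- If $H_\ell=\infty$, the procedure is infinite with probability tending to one.
- If $H_\ell<\infty$, then with probability tending to one the $k$th largest height is $H_\ell$ and is alone in its cell, because finite heights are almost surely distinct. The lifetimes of the lower paths sum to their limit by monotone convergence and continuity in $\ell$. The passage times of the higher paths converge too. Indeed, $y\mapsto\tau_y(e)$ has only countably many jumps, while the height of any other path has no finite atom.

Thus $c^+(\lfloor\ell/\delta\rfloor)$ converges in law to $T_B(\ell)$.

Put $R^+=\min\{\nu:c^+(\nu)>b'\}$. By (7), $\delta R^+$ converges in law to $\Lambda_B$ with budget $b'$. The second line of (6) is the mirror image of the first, with $m$ in place of $k$. So $C^-(j)=c^-(D_0(j))$, and for $R^-=\min\{\nu:c^-(\nu)>a'\}$, the variable $\delta R^-$ converges in law to $\Lambda_A$ with budget $a'$.

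The variables $R^+$ and $R^-$ and the stack at zero are independent. Let $j$ be the first index with $U_0(j)=R^+$. Then $E$ occurs whenever $D_0(j)<R^-$. The probability of an upward instruction at zero tends to $\frac12$, so $\delta(D_0(j)-R^+)\to0$ in probability. Hence $\liminf_{\delta\to0}\mathbb P(E)$ is at least $\mathbb P(\Lambda_A>\Lambda_B)$ evaluated at budgets $a',b'$. Weak continuity in the budgets completes the proof. $\square$

*Proof of Proposition 1.* Put $V=\mathbb P(\Lambda_A>\Lambda_B)$, fix $\varepsilon$, and take $\eta,a',b'$ from Lemma 2. Let A use a tipping-point strategy and let B use any strategy.

*Reading the stacks from the play.* Cut the path of each poll whenever it reaches a site other than the one it last visited. Call the pieces *steps*, so that each district always has one step in progress. Order all steps by their starting times, breaking ties by district number. The $j$th step to begin at $y$ will be the $j$th instruction at $y$.

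These instructions have the required law. For each pair $(y,j)$, integrate $e^i\cdot dW$ over the predictable period occupied by that step, $i$ being its district. Different pairs give orthogonal continuous martingales. By Knight's theorem [14, Chapter V], these are time changes of independent Brownian motions, once the space is enlarged by independent noise to supply whatever is never played. Use these Brownian motions to drive the instructions, including those left unfinished or never begun. The same theorem, applied after time $t$, shows that given the past their unplayed parts are again independent Brownian motions.

Move each particle to the end of its step as soon as the step begins. The play becomes a finite sequence of moves, and each particle stays within $2\delta$ of its poll. In its own clock each poll, suitably prolonged, is a copy of the diffusion.

*Choosing the parameters.* Call a round *active* if A spends in it, and call the chosen district the *target*. There are at most $a/h$ active rounds. I choose $\theta,h,q,\delta$ in this order, so that each of the following four statements fails with probability at most $\varepsilon$, whatever B does.

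1. *The total clock time accumulated by polls while within $2\theta$ of zero or of another poll is at most $\eta$.* Each $Y^i$, and each difference $Y^i-Y^l$, has quadratic variation at most $\bar S$ and drift of total variation at most $\bar S/2$. By Tanaka's formula, its expected local time at any level is at most $\sqrt{\bar S}+\bar S$. By the occupation formula, the time in question has mean at most $4n^2\theta(\sqrt{\bar S}+\bar S)$. Take $\theta$ small.

2. *No poll moves by more than $\theta/4$ within $2h$ units of its clock.* By continuity of the diffusion on $[0,\bar S]$, a small $h\le\eta$ suffices.

3. *Summed over active rounds and districts, the absolute differences between clock increments and A's spending are at most $h$.* Let $\beta^*$ be B's total spending in active rounds. A's coin is independent of B's simultaneous choice, so $\mathbb E\beta^*\le qb$. By (3) and the Cauchy–Schwarz inequality, the sum is at most $\beta^*+2\sqrt{a\beta^*}$. Take $q$ small.

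4. *Every step that is begun has duration at most $\kappa=\min(\eta/n,\eta h/a)$.* A longer step would confine a copy of the diffusion to an interval of length $2\delta$ for a time $\kappa$ within $[0,\bar S+\kappa]$. Since paths are nowhere constant, a small $\delta$ suffices. Take also $\delta<\theta/8$, and $\delta$ small enough for Lemma 2.

*Accounting.* Suppose that $E$ and statements 1–4 hold. By 2 and 3, no poll moves by more than $\theta/4$ during an active round.

During a step from a positive site the poll is nonnegative. The total duration of such steps has four parts:

- inactive rounds contribute at most $b$;
- districts other than the target, in active rounds, contribute at most $h$, by 3;
- targets contribute at most $\eta$, by 1, since their polls stay below $2\theta$;
- the unplayed parts of the last steps contribute at most $n\kappa$.

The sum is at most $b'$. By Lemma 1, the proper moves have total duration at most $a'$.

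Call an active round *clean* if, at its opening, the target's poll is below $-\theta$ and differs from every other poll by more than $\theta$. By 1, the targets' clocks advance by at most $\eta$ in total during active rounds that are not clean.

Throughout a clean round, the target's poll is negative, is the $k$th largest, and is more than $\theta/2$ from the others. Every step it begins is therefore a proper move. Apart from those steps, its clock advances by at most $\kappa$ in the round, to finish the step already in progress. Using 3 once more, A's total spending is at most
$$h+\eta+a'+\kappa a/h\le a-\eta\le a-h .$$

So A always has at least $h$ left, and every round that opens with $Y^{(k)}<\theta$ is eligible. The unconditional expected number of eligible rounds is at most $a/(qh)$. Almost surely, then, there are finitely many, and so $Y^{(k)}_\infty\ge\theta$. We have shown that, for every strategy of B,
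$$\mathbb P(E)\ge V-\varepsilon,\qquad \mathbb P\big(E\cap\{Y^{(k)}_\infty\le0\}\big)\le4\varepsilon. \tag{8}$$

Hence A wins with probability at least $V-5\varepsilon$. By symmetry, B can win with probability at least $\mathbb P(\Lambda_B>\Lambda_A)-5\varepsilon$, which equals $1-V-5\varepsilon$ by Lemma 2. Since $\varepsilon$ is arbitrary, $V$ is the value.

Finally, suppose that the voting round is random, with atoms at most $\varpi$. It is eligible with probability at most $\varpi a/(qh)$, and this is the only additional loss. $\square$

## IV. The value in closed form

By (7), $V$ is determined by the laws of $T_A(\ell)$ and $T_B(\ell)$. For $\lambda>0$, let $\phi$ and $\psi$ solve $\frac12u''+fu'=\lambda u$, with $\phi(0)=\psi'(0)=1$ and $\phi'(0)=\psi(0)=0$. In case (a), for example,
$$\phi(y)=\frac{\cosh\omega y}{\cosh(y/2)},\qquad \psi(y)=\frac{\sinh\omega y}{\omega\cosh(y/2)},\qquad \omega=\sqrt{2\lambda+\tfrac14}.$$
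For $w>x>0$, put $F_x(w)=\phi(x)-\phi(w)\psi(x)/\psi(w)$ and $G_x(w)=\psi(x)/\psi(w)$. For $w\le x$, put $F_x(w)=0$ and $G_x(w)=1$. Define
$$\Psi(v,w,z)=\exp\!\Big(-\frac{\ell\phi(v)}{\psi(v)}+\frac{\ell z}{\psi(w)}\Big)\prod_{x_i>0}\big(F_{x_i}(v)+zG_{x_i}(w)\big).$$

**Proposition 2.** *(i) With $[z^{k-1}]$ denoting the coefficient of $z^{k-1}$,*
$$\mathbb E\,e^{-\lambda T_B(\ell)}=\int_0^\infty[z^{k-1}]\,\partial_v\Psi(v,w,z)\big|_{v=w}\,dw. \tag{9}$$
*The mirror formula holds for $T_A$.*

*(ii) If $f=0$ and all $x_i=0$, then*
$$V=I_{a/(a+b)}\big(\tfrac k2,\tfrac m2\big), \tag{10}$$
*where $I$ is the regularised incomplete Beta function.*

*(iii) In case (a) with all $x_i=0$, the value differs from (10) by at most $(a+b)\big/\big(8\sqrt{2\min(k,m)}\big)$.*

*Proof.* (i) The two-sided exit formulae for the diffusion give
$$F_x(w)=\mathbb E_x[e^{-\lambda\zeta};\text{height}<w],\qquad G_x(w)=\mathbb E_x[e^{-\lambda\tau_w};\text{height}>w].$$
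Dividing $1-F_x$ and $G_x$ by $x$ and letting $x\downarrow0$, we get
$$\mathbf n\big(1-e^{-\lambda\zeta}\mathbf 1_{\{\text{height}<v\}}\big)=\frac{\phi(v)}{\psi(v)},\qquad \mathbf n\big(e^{-\lambda\tau_w};\text{height}>w\big)=\frac1{\psi(w)}.$$
For $v\le w$, give weight $e^{-\lambda\zeta}$ to each path lower than $v$, weight $ze^{-\lambda\tau_w}$ to each path higher than $w$, and weight zero to the rest. By the exponential formula for Poisson processes, $\Psi$ is the expected product of the weights.

Decompose $\mathbb E\,e^{-\lambda T_B(\ell)}$ according to which path has the $k$th largest height, using the Mecke formula when that path is an excursion. Singling out a path with height in $dw$ amounts to applying $\partial_v$ at $v=w$. Requiring exactly $k-1$ higher paths amounts to taking $[z^{k-1}]$. This gives (9).

(ii) Here $\phi(y)=\cosh\omega y$ and $\psi(y)=\omega^{-1}\sinh\omega y$, with $\omega=\sqrt{2\lambda}$. The substitution $c=\coth\omega w$ turns (9) into
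$$\frac{(\ell\omega)^k}{(k-1)!}\int_1^\infty e^{-\ell\omega c}(c^2-1)^{(k-1)/2}\,dc=\frac{2(\ell\omega/2)^{k/2}}{\Gamma(k/2)}\,K_{k/2}(\ell\omega),$$
where $K$ is the modified Bessel function. This is the Laplace transform of $\ell^2/\chi^2_k$, with $\chi_k^2$ a chi-squared variable. By (7), $\Lambda_B^2$ has the law of $b\chi_k^2$. Likewise $\Lambda_A^2$ has the law of an independent $a\chi_m^2$. So $V=\mathbb P(a\chi_m^2>b\chi_k^2)$, which is (10).

(iii) The value does not depend on $\rho$, so take $\rho=0$. The total clock $S=\sum_iS^i$ is then at most $a+b$. Let both players use tipping-point strategies with steps at most $h$, chosen to be $\varepsilon$-optimal for both drifts (a) and (c).

In case (a), $|f(y)|\le|y|/4$. By Girsanov's theorem, the relative entropy of the driftless play with respect to the play in case (a) is at most $\frac1{32}\mathbb E_0\sum_i\int(Y^i)^2dS^i$, where $\mathbb E_0$ refers to $f=0$.

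In each round, only districts whose opening poll is $Y^{(k)}$ are run, and $S$ advances by at most $2h$. Moreover $\min(k,m)\,(Y^{(k)})^2\le|Y|^2$, and $|Y|^2-S$ is a martingale. Hence
$$\mathbb E_0\sum_i\int(Y^i)^2dS^i\le\frac{\mathbb E_0\int|Y|^2dS}{\min(k,m)}+h(a+b)\le\frac{(a+b)^2}{2\min(k,m)}+h(a+b).$$
The last step holds because $|Y|^2$, stopped when $S$ reaches $s$, has mean at most $s$. Apply Pinsker's inequality and let $h,\varepsilon\to0$. $\square$

For one district, (10) is the arcsine law $\frac2\pi\arcsin\sqrt{a/(a+b)}$. For a majority of three it is $a/(a+b)$, the lottery rule postulated in Tullock's theory of contests [15]. More districts magnify a financial advantage: with $a=2b$, the value is about $0.61$, $0.67$ and $0.74$ for majorities of one, three and seven. For a simple majority with $n$ odd, the error bound in (iii) is $(a+b)/(8\sqrt{n+1})$.

## V. The budgeted game with disinformation

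As in [1], disinformation is a bias that the receivers do not suspect, so they go on computing their polls by (1). I let both players cheat, and I let each place the bias in either message, for instance by distorting reports of the rival's evidence. This differs from [1], where one player adds a constant bias to that player's own message.

Formally, player $J\in\{A,B\}$ adds a drift $\mu^J_t\in\mathbb R^{2n}$ to $W$, subject to
$$\int|\mu^J_t|^2\,dt\le c_J .$$
The drift may depend progressively on private randomisation and on the public history, including the rates announced for the current round. In case (b), this amounts to adding a drift vector $\gamma$ to a district's pair of messages, at cost $\gamma^\top R^{-1}\gamma$ per unit time. In case (a) it is a bias in the innovation.

Let $\mathbb P$ be the law of the play under given announcement rules and no bias. The law $\mathbb Q$ with bias has, by definition, Girsanov's density for the drift $\mu^A+\mu^B$ with respect to $\mathbb P$.

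**Proposition 3.** *Under the assumptions of Section II, and for any $c_A,c_B\ge0$, the game with disinformation has the value*
$$\Phi\big(\Phi^{-1}(V)+\sqrt{c_A}-\sqrt{c_B}\big), \tag{11}$$
*where $V$ is the value in Proposition 1, $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. Each player has $\varepsilon$-optimal strategies whose announcements follow a tipping-point rule.*

*Proof.* Reflection exchanges the players and replaces (11) by one minus itself. It therefore suffices to show that A can guarantee (11) to within any tolerance, and we may assume $V>0$. Let A announce rates as in the proof of Proposition 1, with $\varepsilon$ small. Under $\mathbb P$, B's announcement rule is a strategy of the honest game, so (8) holds.

Let $M_t$ be the $\mathbb P$-probability of $E$ given everything up to time $t$. The unplayed parts of the stacks are driven by fresh Brownian motions. Thus $M_t$ is a function of the played parts, and *this function does not depend on B's strategy*. In particular, A can compute $M_t$ from the public history, and $M$ does not jump at announcements.

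Given the history and the rates at the opening of a round, $M$ is a Brownian martingale during that round. By the martingale representation theorem, $dM$ is a stochastic differential in $W$ whose integrand is again a function of the public history.

Let $\tilde M=(M-\sqrt\varepsilon)/(1-\sqrt\varepsilon)$, stopped on reaching $0$ or $1$, and write $d\tilde M=L\cdot dW$. For small $\varepsilon$ we have $\tilde M_0>0$. If A fails to win and $\tilde M_\infty>0$, then $M_\infty>\sqrt\varepsilon$. By (8) and Markov's inequality, this event has $\mathbb P$-probability at most $4\sqrt\varepsilon$.

The Girsanov density has second moment at most $e^C$, where $C=(\sqrt{c_A}+\sqrt{c_B})^2$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(\text{A fails to win})\le\mathbb Q(\tilde M_\infty=0)+2e^{C/2}\varepsilon^{1/4}. \tag{12}$$
If $\tilde M_0=1$, the first term vanishes and we are done. Otherwise put $\mathcal I=\Phi'\circ\Phi^{-1}$ and define, until $\tilde M$ is stopped,
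$$v_t=\int_0^t\frac{|L|^2}{\mathcal I(\tilde M)^2}\,ds,\qquad \Xi_t=e^{-v_t/2}\,\Phi^{-1}(\tilde M_t),\qquad \Gamma_t=\frac{e^{-v_t/2}L_t}{\mathcal I(\tilde M_t)}.$$
Set $\Gamma=0$ afterwards. Since $(\Phi^{-1})'=1/\mathcal I$ and $(\Phi^{-1})''=\Phi^{-1}/\mathcal I^2$, Itô's formula gives
$$d\Xi=\Gamma\cdot dW,\qquad \int_0^t|\Gamma|^2ds=1-e^{-v_t}\le1 .$$
So $\Xi$ has a finite limit $\Xi_\infty$. On $\{\tilde M_\infty=0\}$ we have $\Phi^{-1}(\tilde M)\to-\infty$, which forces $v\to\infty$. On that event, therefore, $\int|\Gamma|^2=1$ and $\Xi_\infty\le0$.

Let A use the bias $\mu^A=\sqrt{c_A}\,\Gamma$, which respects the budget. Under $\mathbb Q$, the process $\tilde W=W-\int(\mu^A+\mu^B)\,dt$ is a Brownian motion. By the Cauchy–Schwarz inequality, $\int\Gamma\cdot\mu^B\,dt\ge-\sqrt{c_B}$. On $\{\tilde M_\infty=0\}$ we obtain
$$0\ge\Xi_\infty\ge\Xi_0+\int\Gamma\cdot d\tilde W+\sqrt{c_A}-\sqrt{c_B}.$$
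The stochastic integral is a time-changed Brownian motion. On this event its quadratic variation is $1$, so it equals the value of that Brownian motion at time $1$. Hence
$$\mathbb Q(\tilde M_\infty=0)\le\Phi\big(-\Xi_0-\sqrt{c_A}+\sqrt{c_B}\big).$$
By (8), $\liminf_{\varepsilon\to0}\Xi_0\ge\Phi^{-1}(V)$. Substituting in (12) proves the claim. $\square$

Equal disinformation budgets thus cancel exactly. An unanswered one is expensive to offset. Take a majority of three tied, driftless districts, with A honest. By (10) and (11), the race is even precisely when
$$\frac ab=\frac{\Phi(\sqrt{c_B})}{\Phi(-\sqrt{c_B})}.$$
This ratio is about $5.3$ for $c_B=1$ and about $43$ for $c_B=4$, and it grows like $\sqrt{2\pi c_B}\,e^{c_B/2}$.

## VI. Open problems

Three of the assumptions mark the limits of the method. If a last round is known in advance, a player can save money for a message that cannot be answered, and the proof of Proposition 1 no longer applies. If districts differ in weight or in the price of information, the particles cease to be interchangeable and Lemma 1 is lost. If each player can bias only their own message, the drift used in Proposition 3 is unavailable while the opponent speaks. I do not know the value in any of these cases.

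In summary, for equally weighted districts with common dynamics and no known last round, the budgeted game of information reduces to a comparison of two independent staying powers. The tipping-point rule secures its value to any accuracy, and disinformation that can reach both messages changes that value by an exact shift of normal quantiles.
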